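# Reusing Solutions as Priors Across Dynamics: Reachability and Conservation Laws in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularized reinforcement learning (RL), the solution of one task can serve as the prior policy for the next. Under fixed dynamics, such a curriculum is equivalent to a single task with the summed reward. In this work, we determine what a curriculum can do when the dynamics also change. For any finite family of tabular environments and any number of agents, we give a necessary and sufficient condition for one shared curriculum, with prescribed total rewards, to carry given priors to given targets. The condition can be checked by linear algebra. It implies that the only continuous conservation laws are the agents' log-probability ratios, taken modulo the sum of the environments' reward shaping spaces. It also identifies the families in which a curriculum with zero total reward can send any distinct priors to any distinct targets. When there are at least as many states as actions, this takes one more environment than there are actions, and almost every family of that size suffices.

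## Introduction

An agent that meets tasks one after another rarely starts each from scratch. In entropy-regularized RL, it can carry its knowledge forward by regularizing toward its previous solution. Adamczyk et al. (2023) showed that this is exact under a change of rewards: solving the difference of two rewards, with the first optimal policy as the prior, yields the second optimal policy. They also derived the correction needed under a change of dynamics, and connected their results to potential-based reward shaping.

Their first result makes curricula in a single environment rigid. Rewards add, the order of tasks is irrelevant, and rewards that sum to zero teach nothing. Their correction for a change of dynamics, however, involves the agent's own value function. Two agents that are given the same tasks therefore need different corrections. This suggests a question: *if several agents with different priors follow one curriculum through several environments, which policies can they end up with?*

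We answer this question for all finite families of tabular environments, with no genericity or connectivity assumption. There are exactly three obstructions. The first is linear and comes from reward shaping. The second concerns agents that agree on a self-contained set of states. The third says that two agents confined to a line cannot pass each other. Every outcome that avoids these obstructions is reached exactly by a finite curriculum.

## Prior Work

Potential-based shaping was introduced by Ng, Harada, and Russell (1999). Cao, Cohen, and Szpruch (2021) showed that it is the only ambiguity in recovering a reward from a soft-optimal policy. With several environments, the remaining ambiguity is the *intersection* of their shaping spaces (see also Rolland et al. 2022). Our problem is governed by the *sum* of these spaces. Our coordinates on policies are the reference-action normalization from dynamic discrete choice (Hotz and Miller 1993; Magnac and Thesmar 2002).

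Müller and Cayci (2024) showed that regularized optimal policies in one environment trace out natural policy gradient flows. We study the group generated by these flows in several environments. Adamczyk, Rojas, and Kulkarni (2026) address a different question about curricula, namely the cost of changing a reward at finite speed.

Lie brackets have been used to describe the local effect of training order (Dherin 2023; Rukhovich, Podolskiy, and Piontkovskaya 2025; Sweeney 2026) and to count conservation laws of gradient flows (Marcotte, Gribonval, and Peyré 2023). Like Sweeney, we record cumulative training in extra coordinates. Our result describes the whole reachable set, beyond the local effect of a reordering.

Steering many points with one control is known as ensemble controllability or universal interpolation. It has been established for generic or specially constructed vector fields (Agrachev and Sarychev 2020; Cuchiero, Larsson, and Teichmann 2020), and for families with affine or diagonal affine symmetry (Cheng et al. 2023; Cai and Duan 2025). We use the same reduction to a Lie algebra rank. Those results do not cover our vector fields, which the Bellman equation dictates and which are often not controllable. To our knowledge, their orbits have not been determined before.

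## Preliminaries

Let $\mathcal S$ be a set of $n$ states and $\mathcal A$ a finite set of at least two actions. Fix an inverse temperature $\beta>0$, and let $\Pi$ be the set of strictly positive policies. An *environment* $e$ consists of dynamics $p_e$ and a discount factor $\gamma_e\in(0,1)$. We fix a finite family $E$ of environments, one of which is labelled $0$. Rewards are arbitrary vectors $r\in\mathbb R^{\mathcal S\times\mathcal A}$.

For a potential $\Phi\in\mathbb R^{\mathcal S}$, put
$$(B_e\Phi)(s,a)=\Phi(s)-\gamma_e\sum_{s'}p_e(s'|s,a)\Phi(s').$$
The *shaping space* of $e$ is $W_e=\operatorname{im}B_e$. We write $W=\sum_eW_e$.

Let $T^e_r\pi$ be the optimal policy in environment $e$ for reward $r$ and prior $\pi$. The soft Bellman equation says that
$$\log T^e_r\pi=\log\pi+\beta\,(r-B_eV^*),\tag{1}$$
where $V^*$ is the unique vector that makes the right side the logarithm of a policy. Thus every coset of $W_e$ contains exactly one log-policy.

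**Definition (Curriculum).** A **curriculum** is a finite sequence of tasks $(e_1,r_1),\dots,(e_L,r_L)$. It sends a prior $\pi$ to $T^{e_L}_{r_L}\cdots T^{e_1}_{r_1}\pi$. Its **totals** are $R_e=\sum_{l:e_l=e}r_l$ for $e\in E$.

## Curricula in One Environment

We begin with coordinates in which the tasks of one environment are translations. Fix a reference action $a^\circ$ and let $J=\mathcal S\times(\mathcal A\setminus\{a^\circ\})$. For a state or set of states $D$, let $J_D$ be the corresponding part of $J$. For $v\in\mathbb R^J$, write $v|_D$ for the restriction to $J_D$.

The rows of $B_e$ at the reference action form an invertible matrix $B_e^\circ$. Define
$$H_e=(B_e)_J(B_e^\circ)^{-1},\qquad [x]_e=x_J-H_e\,x(\cdot,a^\circ)\quad\text{for }x\in\mathbb R^{\mathcal S\times\mathcal A}.$$
The vector $[r]_e$ is the advantage function of the policy that always plays $a^\circ$. The map $[\cdot]_e$ is onto $\mathbb R^J$ and has kernel $W_e$. Finally, put
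$$y_t(\pi)=-\log\pi(a^\circ|t),\qquad \theta_e(\pi)=[\log\pi]_e=(\log\pi)_J+H_e\,y(\pi).$$

**Definition (Influence Graph).** The graph $G_e$ on $\mathcal S$ has an edge $s\to t$, for $s\ne t$, if $H_e[j,t]\neq0$ for some $j\in J_s$. The **influence graph** $G$ is the union of the $G_e$. The sets of states reachable from $t$ in $G_e$ and $G$, including $t$ itself, are $D_e(t)$ and $D(t)$. A set is **closed** if no edge leaves it.

An edge $s\to t$ means that the reward at $t$ affects an advantage at $s$.

**Lemma 1.** *The map $\theta_e:\Pi\to\mathbb R^J$ is an analytic diffeomorphism, and*
$$\theta_e(T^e_r\pi)=\theta_e(\pi)+\beta[r]_e.\tag{2}$$
*If $D$ is closed in $G_e$, then $\theta_e(\pi)|_D$ and the restriction of $\pi$ to $D$ determine each other.*

Equation (2) restates the known additivity of rewards. All proofs are given in the Appendix.

## Curricula Across Dynamics

We now compare the coordinates of different environments. Write $\theta=\theta_0$, and let $c^e_t\in\mathbb R^J$ be column $t$ of $H_e-H_0$. Then
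$$\theta_e=\theta+\sum_ty_t\,c^e_t.\tag{3}$$
Since $W_e=\{x:x_J=H_ex(\cdot,a^\circ)\}$, the vectors $c_t^e$ span $[W]_0$, which has dimension $\dim W-n$.

**Definition (Ties).** Given policies $\pi_1,\dots,\pi_k$, agents $i$ and $i'$ are **tied at** $t$, written $i\sim_ti'$, if their policies agree at every state of $D(t)$.

The ties of the priors determine a subspace of $(\mathbb R^J)^k$:
$$\mathcal C=\Big\{\Big(\sum_{e,t}w^e_{t,i}\,c^e_t\Big)_{i=1}^k\;:\;w^e_{t,i}\in\mathbb R,\quad w^e_{t,i}=w^e_{t,i'}\text{ whenever }i\sim_ti'\Big\}.$$
With these definitions we can state the main result.

**Theorem 2 (Reachability).** *Let priors $\pi_1,\dots,\pi_k\in\Pi$, targets $\pi'_1,\dots,\pi'_k\in\Pi$ and rewards $(R_e)_{e\in E}$ be given. A curriculum with totals $(R_e)$ that sends every $\pi_i$ to $\pi_i'$ exists if and only if the following conditions hold.*

*(a) The tuple $\big(\theta(\pi'_i)-\theta(\pi_i)-\beta[\sum_eR_e]_0\big)_i$ lies in $\mathcal C$.*

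*(b) The targets have exactly the same ties as the priors.*

*(c) Suppose that $i\not\sim_ti'$, and that the vectors $c^e_u|_{D(t)}$ with $e\in E$ and $i\not\sim_ui'$ span a line containing $\delta=(\theta(\pi_i)-\theta(\pi_{i'}))|_{D(t)}$. Then $(\theta(\pi'_i)-\theta(\pi'_{i'}))|_{D(t)}$ is a positive multiple of $\delta$.*

Although the maps being composed are nonlinear, the reachable set is flat in these coordinates. It is a connected component of an affine space with finitely many affine subspaces removed.

### Task Order

For a single agent, conditions (b) and (c) are empty.

**Corollary 3.** *The curricula with totals $(R_e)$ send $\pi$ to exactly those $\pi'\in\Pi$ with*
$$\log(\pi'/\pi)-\beta\sum_eR_e\in W.$$
*The order of tasks never matters if and only if all the $W_e$ coincide.*

Thus a shaping term from any environment in the family can act as a real reward, without changing any total.

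### Conservation Laws

We next ask what relations between agents survive every shared curriculum.

**Corollary 4.** *A continuous function on $\Pi^k$ is unchanged by all curricula if and only if it depends only on the cosets $\log(\pi_i/\pi_1)+W$, for $i=2,\dots,k$.*

For example, suppose that the environments differ only in their discount factors and in the probability of replacing the chosen action by a uniformly random one. Every element of $W$ then has the form $\Phi(s)+\sum_{s'}p(s'|s,a)\Psi(s')$ for one kernel $p$, so $\dim W\le2n-1$. At least $n(|\mathcal A|-2)+1$ independent linear statistics of $\log(\pi_2/\pi_1)$ survive any amount of shared training.

## Universal Families

At the opposite extreme, nothing is conserved.

**Definition (Universal Family).** The family $E$ is **universal** if, for every $k$, any $k$ distinct priors can be sent to any $k$ distinct targets by one curriculum with any prescribed totals, including zero.

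**Theorem 5.** *The following are equivalent.*

1. *$E$ is universal.*
2. *Any two distinct priors can be sent to any two distinct targets by some curriculum.*
3. *$W=\mathbb R^{\mathcal S\times\mathcal A}$ and $G$ is strongly connected.*

*For $n\ge2$, a universal family has at least*
$$N^*=\left\lceil\frac{n|\mathcal A|-1}{n-1}\right\rceil$$
*environments. If $|E|\geq N^*$, then for any discount factors, almost every choice of dynamics is universal. When $n\ge|\mathcal A|$, we have $N^*=|\mathcal A|+1$.*

As an illustration, consider two rooms joined by a door, with actions *stay* (the reference) and *move*, and a common discount factor. In environment $0$ the door is shut. Then $H_0=I$, and $\theta$ lists the log-odds of moving in each room.

Add an environment in which the door is open. The columns $c^1_t$ span the line through $(1,-1)$. A curriculum with zero totals therefore preserves each agent's sum of log-odds, and it preserves the order of agents that have the same sum. For distinct agents there is no other constraint.

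If we instead add the two environments in which the door opens one way only, the columns span $\mathbb R^2$ and $G$ is strongly connected. These three deterministic environments are universal.

**Remark 6.** *There is a constant $M>1$, depending only on $E$, such that one task changes $\|\theta(\pi_1)-\theta(\pi_2)\|$ by a factor between $1/M$ and $M$, however large its reward. Hence, in a universal family, no fixed number of tasks suffices for all targets when $k\ge2$.*

## Discussion

Shaping spaces describe the reward changes that an agent cannot detect. Our results give them a second role. Their intersection measures what an observer cannot learn about a reward from several environments, and the quotient by their sum measures what a teacher cannot change about the differences between agents.

The additivity of rewards is also fragile. By Theorem 5, $N^*$ arbitrarily small generic perturbations of a single environment form a universal family. A small mismatch in dynamics and a zero total reward therefore imply no bound on the change in policy, unless the curriculum is restricted in some other way.

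## Limitations and Future Work

We assume finite state and action spaces, unrestricted rewards and exact solution of every task. The proof of Theorem 2 shows that a curriculum exists, but it neither constructs one nor bounds its length from above. Such a bound, in terms of the angles between the shaping spaces, would indicate how strong these effects are in practice. Restricted reward classes and function approximation are also left open.

## Appendix Overview

We first prove Lemma 1 and expand policies as power series around the reference action. Three auxiliary lemmas follow. Lemma 7 shows that translates of the functions $y_t$ are linearly independent. Lemmas 8 and 9 describe the Lie algebra generated by the tasks. We then prove Theorem 2 and its consequences.

We use three classical results.

* **Orbit theorem** (Nagano 1966; Sussmann 1973). Each orbit of a family of complete analytic vector fields is a connected immersed analytic submanifold. Its tangent space at a point consists of the values there of the Lie algebra generated by the family.
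* **Lagrange inversion** (Good 1960). If $x_j=z_j\varphi_j(x)$ with $\varphi_j(0)\ne0$, then for any power series $F$,
$$[z^m]F(x(z))=[x^m]\,F\varphi^m\det\big(\delta_{jj'}-x_{j'}\partial_{j'}\log\varphi_j\big).$$
* **Matrix-tree theorem** (Tutte 1948). Let a square matrix $M$ have column sums $h$. The principal minor of $\operatorname{diag}(h)-M$ that omits $t$ is the sum of $\prod_{s\to u}M_{su}$ over spanning trees directed away from $t$.

## Proofs

### Proof of Lemma 1

Bijectivity and (2) follow from (1), since $[\cdot]_e$ has kernel $W_e$. Write $\pi_j=\pi(a|s)$ for $j=(s,a)$, and put $\sigma_s=\sum_{j\in J_s}\pi_j$. Then
$$\pi_j=\exp\big(\theta_{e,j}-(H_ey)_j\big),\qquad y_s=-\log(1-\sigma_s).\tag{4}$$
Differentiating gives
$$\pi(a^\circ|s)\,dy_s+\sum_{j\in J_s}\pi_j(H_e\,dy)_j=\sum_{j\in J_s}\pi_j\,d\theta_{e,j}.\tag{5}$$
The matrix acting on $dy$ is $(I-\gamma_eP_\pi)(B_e^\circ)^{-1}$, where $P_\pi$ is the state transition matrix of $\pi$ in $e$. It is invertible for every policy, including those with zero entries. So $d\theta_e=0$ forces $d\pi=0$, and $\theta_e^{-1}$ is analytic.

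If $D$ is closed in $G_e$, this matrix is block triangular, and the equations for $s\in D$ determine $(dy_s)_{s\in D}$ from $d\theta_e|_D$. Hence $y$ and $\pi$ on $D$ depend only on $\theta_e|_D$. The converse follows from the definition of $\theta_e$. ∎

**Power series.** Put $z_e=\exp\theta_e$, coordinatewise, and $z=z_0$. By (4),
$$\pi_j=z_{e,j}\prod_s(1-\sigma_s)^{H_e[j,s]}.\tag{6}$$
So $z_e$ is an analytic coordinate system near $\pi_J=0$, and it agrees with $\pi_J$ to first order. A function analytic there has a power series in $z_e$, valid when all coordinates of $\theta_e$ are sufficiently negative. Every exponent in the series of $y_t$ is supported in $J_{D_e(t)}$ and meets $J_t$, meaning that it has a nonzero entry there.

### Independence of Translates

**Lemma 7.** *Fix $e$ and regard each $y_t$ as a function of $\theta_e$. The translates $y_t(\,\cdot+\eta)$, indexed by the distinct pairs $(t,\eta|_{D_e(t)})$, are linearly independent.*

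*Proof.* Drop the index $e$, and suppose that a finite sum $\sum w_{t,\eta}\,y_t(\cdot+\eta)$ vanishes. Let $U$ be a strongly connected component of $G_e$, and let $D$ be the set reachable from it. An exponent $m$ with support exactly $J_D$ can occur in $y_t$ only if $t\in U$. For such $m$,
$$\sum_{t\in U,\ \eta}w_{t,\eta}\exp(m\cdot\eta)\,[z^m]y_t=0.\tag{7}$$
We show that all the $w_{t,\eta}$ in (7) vanish.

*Step 1: the coefficients.* For $s,u\in D$, put
$$\nu_s=\sum_{j\in J_s}m_j,\qquad M_{su}=\sum_{j\in J_s}m_jH[j,u],\qquad h_u=\sum_{s\in D}M_{su},$$
$$\Gamma_s(x)=\frac{\prod_{q=1}^{\nu_s-1}(q-x)}{\prod_{j\in J_s}m_j!}.$$
Apply Lagrange inversion to (6) with $F=\exp(-\sum_{s\in D}\varepsilon_sy_s)$, and use $\det(I+AB)=\det(I+BA)$. We obtain the coefficient of $\pi^m$ in the $D\times D$ determinant with entries
$$(1-\sigma_s)^{h_s+\varepsilon_s}\Big(\delta_{su}+\frac{\sum_{j\in J_s}\pi_jH[j,u]}{1-\sigma_s}\Big).$$
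Different rows involve disjoint variables, so we may extract coefficients row by row. The coefficient of $\prod_{j\in J_s}\pi_j^{m_j}$ is $-x\Gamma_s(x)$ in $(1-\sigma_s)^x$, and $m_j\Gamma_s(x)$ in $\pi_j(1-\sigma_s)^{x-1}$. Therefore
$$[z^m]F=\det\big(M-\operatorname{diag}(h+\varepsilon)\big)\prod_{s\in D}\Gamma_s(h_s+\varepsilon_s).$$
The determinant vanishes at $\varepsilon=0$. Differentiating there in $\varepsilon_t$ gives
$$[z^m]y_t=(-1)^{|D|-1}Z_t(m)\prod_{s\in D}\Gamma_s(h_s),\tag{8}$$
where the polynomial $Z_t$ is the sum of $\prod_{s\to u}M_{su}$ over spanning trees of $D$ directed away from $t$.

*Step 2: the polynomials $Z_t$, $t\in U$, are linearly independent.* Each spanning tree in $G_e$ contributes a nonzero polynomial. It is homogeneous in the variables of each state $s$, with degree equal to the number of children of $s$.

Take a breadth-first search tree from $t$. We claim that no other spanning tree, with any root, has the same numbers of children. Proceed in search order, and suppose that the earlier vertices have the same children in both trees. The current vertex cannot have $t$ as a child, since that would close a cycle. It cannot have any other discovered vertex as a child, since those already have parents. By counting, its children are all of its undiscovered out-neighbors. This proves the claim, so $Z_t$ has a multidegree that occurs in no other $Z_u$.

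*Step 3: an ordering of the coordinates.* The factor $\Gamma_s(h_s)$ vanishes only when $h_s\in\{1,\dots,\nu_s-1\}$. To avoid this, we choose a root $t\in U$ and an order on $J_D$ with two properties.

* (i) For each $s\in D\setminus\{t\}$, some $j$ with $H[j,s]\ne0$ precedes all of $J_s$.
* (ii) The linear form $g(m)=h_t-\nu_t$ is zero, or its first nonzero coefficient is not a negative integer.

If $j_1,\dots,j_q$ belong to distinct states $t_1,\dots,t_q$, then
$$\det\big(H[j_l,t_{l'}]\big)_{l,l'}>0.\tag{9}$$
Indeed, this minor equals $\det(I-\gamma P_\pi)/\det B^\circ$, where $\pi$ plays these actions at these states and $a^\circ$ elsewhere. Both determinants are positive. There are now three cases.

* If $H[j,t]\ne1$ for some $t\in U$ and $j\in J_t$, use this root and put $j$ first. Then (ii) holds, because $H[j,t]-1>-1$ by (9).
* Otherwise, if $U=\{t\}$, then $g=0$.
* Otherwise, take a shortest cycle $t_1\to\dots\to t_q\to t_1$ in $U$. Choose $j_l\in J_{t_l}$ with $b_l=H[j_l,t_{l+1}]\ne0$, reading indices cyclically. The cycle has no chords, so (9) reads $1-\prod_l(-b_l)>0$. Hence some $b_l$ is not a negative integer, and we relabel so that it is $b_q$. Use the root $t_1$ and begin the order with $j_1,\dots,j_q$. The first nonzero coefficient of $g$ is $b_q$.

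In each case, next list the remaining coordinates of the states used so far. Then repeatedly append the coordinates of a new state that receives an edge from a listed state. This gives (i).

*Step 4: conclusion.* Choose positive integers $\rho_j$ that decrease strictly along the order. Consider the integer cube $N^{\rho_j}\le m_j\le N^{\rho_j}+\ell$, with $\ell$ fixed and $N$ large. On this cube, each of our linear forms is dominated by its first nonzero term. By (i), $|h_s|>\nu_s$ for every $s$ other than the root. By (ii), either $g\ge0$ on the cube or $g$ has a noninteger coefficient. Put
$$f(m)=\sum_{u\in U,\ \eta}w_{u,\eta}\exp(m\cdot\eta)Z_u(m).$$

If $g\geq 0$, then (7) and (8) give $f=0$ on the cube. If $g$ has a noninteger coefficient, let $\omega(m)$ be the unit complex number whose argument is $g(m)$ full turns. Then $(\omega-1)f=0$ on the cube. The characters $\omega(m)\exp(m\cdot\eta)$ of $\mathbb Z^{J_D}$ are not positive, so they differ from all the characters $\exp(m\cdot\eta)$.

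A finite sum of distinct characters with polynomial coefficients satisfies a reversible linear recurrence in each variable. If it vanishes on a large enough cube, it vanishes everywhere, and each polynomial is zero. In both cases we get $\sum_{u\in U}w_{u,\eta}Z_u=0$ for every $\eta|_D$. Step 2 completes the proof. ∎

### The Lie Algebra of Tasks

We now work in the coordinates $\theta$. Let $X^e_j=\partial/\partial\theta_{e,j}$ and $\partial_j=X^0_j$, and let $\mathbf 1_j$ be the $j$th unit vector. By (3),
$$X^e_j=\mathbf 1_j-\sum_t(X^e_jy_t)\,c^e_t.\tag{10}$$
Let $\mathfrak L$ be the Lie algebra generated by these vector fields.

Let $\mathcal R(D)$ be the ring of rational functions of the action probabilities on $D$ whose denominators vanish at no policy, including those with zero entries. These functions are bounded. Put $\mathcal R_t=\sum_{j\in J_t}\pi_j\,\mathcal R(D(t))$.

**Lemma 8.** *Every $Y\in\mathfrak L$ is a constant vector plus $\sum_{t,e}F_{t,e}\,c^e_t$, with $F_{t,e}\in\mathcal R_t$. The coefficient spaces $C_m=\{[z^m]Y:Y\in\mathfrak L\}$ satisfy*
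$$c\in C_m,\ c'\in C_{m'}\ \Longrightarrow\ (m'\cdot c)\,c'-(m\cdot c')\,c\in C_{m+m'}.\tag{11}$$

*Proof.* By (4) and (5), $X^e_j\log\pi(a|t)$ lies in $\mathcal R(D(t))$ for every action $a$, and it vanishes unless $j\in J_{D(t)}$. The identity $dy_t=\sum_{j\in J_t}\pi_j(d\log\pi_j+dy_t)$ then gives $X^e_jy_t\in\mathcal R_t$. So the generators have the stated form.

It also follows that $\partial_j$ preserves $\mathcal R_t$, and annihilates it unless $j\in J_{D(t)}$. The vector $c^e_u$ vanishes on $J_{D(t)}$ unless $u\in D(t)$. Hence $F\,\partial_{c^e_u}F'\in\mathcal R_t$ whenever $F\in\mathcal R_u$ and $F'\in\mathcal R_t$. So brackets preserve the stated form.

Bracketing with $\partial_j$ multiplies $[z^m]Y$ by $m_j$. By polynomial interpolation, $\mathfrak L$ contains fields that equal $z^mc$ and $z^{m'}c'$ up to any given degree. Their bracket gives (11). ∎

For a strongly connected component $U$ of $G$, let $D$ be the set reachable from $U$. Let $\mathcal M_U$ be the set of exponents supported in $J_D$ that meet $J_U$, and put $C_U=\operatorname{span}\{c^e_t:t\in U,\ e\in E\}$. The exponents of $y_t$, and of functions in $\mathcal R_t$, are supported in $J_{D(t)}$ and meet $J_t$. This gives three facts.

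* (F1) Such an exponent lies in $\mathcal M_U$ if and only if $t\in U$.
* (F2) If $m\in\mathcal M_U$, then $C_m\subseteq C_U$. Vectors in $C_U$ vanish on $J_{D\setminus U}$.
* (F3) If $m$ is not supported in $J_D$, then vectors in $C_m$ vanish on $J_D$.

**Lemma 9.** *Suppose $\xi\in\mathbb R^J$ is not orthogonal to $C_U$, and let $\Lambda_\xi=\{m\in\mathcal M_U:\xi\not\perp C_m\}$. If $\delta|_D\ne0$, then $m\cdot\delta$ takes infinitely many values on $\Lambda_\xi$.*

*Proof.* Let $\Lambda$ be the real span of $\Lambda_\xi$, and let $\mathcal O$ be the algebra of formal series in $z$ whose exponents all lie in $\Lambda$. Steps 1 to 3 show that $\Lambda=\mathbb R^{J_D}$.

*Step 1: $v\cdot Y\in\mathcal O$ for all $v\in\Lambda$ and $Y\in\mathfrak L$.* Let $m'\in\Lambda_\xi$, $m\notin\Lambda$ and $c\in C_m$. We must show that $m'\cdot c=0$. By (F3), we may assume that $m$ is supported in $J_D$. Choose $c'\in C_{m'}$ with $\xi\cdot c'\ne0$. Since $m+m'\in\mathcal M_U\setminus\Lambda$, equation (11) gives
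$$(m'\cdot c)(\xi\cdot c')=(m\cdot c')(\xi\cdot c).$$
If $m$ meets $J_U$, then $\xi\cdot c=0$. If it does not, then $m\cdot c'=0$ by (F2). In both cases $m'\cdot c=0$.

*Step 2: $\mathcal O$ has the same description in every coordinate system $z_e$.* Let $X^e=\sum_jX^e_j$. We have $X^ez^m=(m\cdot X^e)z^m$, so $X^e$ preserves $\mathcal O$ by Step 1. Also, $X^ez^m=(\sum_jm_j)z^m$ plus terms of higher degree. Consequently,
$$X^eF\in\mathcal O\ \Longrightarrow\ F\in\mathcal O,\tag{12}$$
because a term of $F$ of least degree among those with exponent outside $\Lambda$ would survive in $X^eF$.

For $v\in\Lambda$, the series $F=v\cdot(\theta_e-\theta)$ satisfies $X^eF=\sum_jv_j-v\cdot X^e\in\mathcal O$, so $F\in\mathcal O$. Thus $z_e^m=z^m\exp(m\cdot(\theta_e-\theta))\in\mathcal O$ for every exponent $m\in\Lambda$.

Conversely, expand an element of $\mathcal O$ in $z_e$ and remove the terms with exponents in $\Lambda$. The remainder lies in $\mathcal O$, and its terms of least degree are the same in $z$ as in $z_e$. So it is zero.

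*Step 3: propagation along $G$.* Call a state $t$ *visible* if $\mathcal O$ contains a combination $\sum_uw_uy_u$ with $w_t\ne0$. For $F=\sum_{t\in U}(\xi\cdot c^e_t)y_t$, equation (10) and (F1) show that $-X^eF$ is the part of $\xi\cdot X^e$ with exponents in $\mathcal M_U$. That part lies in $\mathcal O$, so $F\in\mathcal O$ by (12). Since $\xi\not\perp C_U$, some state of $U$ is visible.

Let $t$ be visible through a combination $F$. Take any environment $e$ and any $\eta\perp\Lambda$. By Step 2 and analytic continuation, $F$ is invariant under $\theta_e\mapsto\theta_e+\eta$. Lemma 7 gives $\eta|_{D_e(t)}=0$. So $\Lambda$ contains every vector supported in $J_{D_e(t)}$, and Step 2 gives $y_u\in\mathcal O$ for all $u\in D_e(t)$. The visible states therefore form a closed set, which contains $D$, and $\Lambda=\mathbb R^{J_D}$.

*Step 4: boundedness.* Suppose that $m\cdot\delta$ takes only the distinct values $b_1,\dots,b_q$ on $\Lambda_\xi$. For $Y\in\mathfrak L$ written as in Lemma 8, put $\Psi=\sum_{t\in U,e}(\xi\cdot c^e_t)F_{t,e}$. This function is bounded and analytic on $\mathbb R^J$. Its series is the part of $\xi\cdot Y$ with exponents in $\mathcal M_U$, so $\prod_l(\partial_\delta-b_l)\Psi=0$ everywhere.

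On each line in direction $\delta$, the function $\Psi$ is thus a bounded combination of real exponentials, and so it is constant. As this holds for all $Y$, we get $\delta\perp\Lambda_\xi$, contradicting Step 3. ∎

### Proof of Theorem 2

In this proof, $\theta^i\in\mathbb R^J$ denotes the $\theta$-coordinates of agent $i$. We track the point $(\theta^1,\dots,\theta^k,R)$, where $R=(R_e)$ holds the running totals and starts at zero. By (2), the tasks $(e,\tau r)$ with $\tau\in\mathbb R$ form a complete analytic flow on this space. The points reached by curricula form one orbit $\Omega$ of these flows.

*Necessity.* By Lemma 1, a task neither creates nor destroys a tie. By (2) and (3),
$$\theta(T^e_r\pi)-\theta(\pi)=\beta[r]_0-\sum_t\big(\beta r(t,a^\circ)+y_t(T^e_r\pi)-y_t(\pi)\big)c^e_t.$$
The coefficient of $c^e_t$ is the same for agents tied at $t$. So $\Omega$ lies in the affine space $\mathbb A$ defined by (a).

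Every tie of the priors holds throughout $\mathbb A$. Indeed, if $i\sim_ti'$, then $i\sim_ui'$ for $u\in D(t)$, while $c^e_u|_{D(t)}=0$ for all other $u$. The subset $\mathbb A^\circ$ on which (b) holds is therefore obtained by removing the sets
$$\{(\theta^i-\theta^{i'})|_{D(t)}=0\},\qquad i\not\sim_ti'.$$
Each of these is empty or a proper affine subspace of $\mathbb A$. It is a hyperplane exactly in the situation described in (c). Subspaces of higher codimension do not disconnect an open convex set. So (a), (b) and (c) together describe the connected component of $\mathbb A^\circ$ that contains the starting point. Since $\Omega$ is connected, it lies in this component.

*Reduction of sufficiency.* It is enough to prove that $\dim\Omega=\dim\mathbb A$. The same argument then applies to every orbit in $\mathbb A^\circ$. All these orbits are open, so they are the components of $\mathbb A^\circ$.

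The generating fields move $R$ in every direction, and their brackets do not move it. So we need only one point of $\Omega$ at which the vectors $(Y(\theta^i))_i$, for $Y\in[\mathfrak L,\mathfrak L]$, span $\mathcal C$. Call $(\xi_1,\dots,\xi_k)$ a *relation* at a point if it is orthogonal to all these vectors.

All partial derivatives of positive order of any $Y\in\mathfrak L$ lie in $[\mathfrak L,\mathfrak L]$. For a relation, the analytic function $\eta\mapsto\sum_i\xi_i\cdot Y(\theta^i+\eta)$ is therefore constant. Expanding it for very negative $\eta$ gives
$$\sum_i\exp(m\cdot\theta^i)\,\xi_i\cdot c=0\qquad\text{for all }m\ne0,\ c\in C_m.\tag{13}$$

*Choice of a point.* We claim that some point of $\Omega$ has the following two properties.

* (P1) $y_t(\theta^i)\ne y_t(\theta^{i'})$ whenever $i\not\sim_ti'$.
* (P2) $m\cdot\theta^i\ne m\cdot\theta^{i'}$ whenever $U$ is a strongly connected component of $G$, $m\in\mathcal M_U$ is not orthogonal to $C_U$, and $i,i'$ are not tied at the states of $U$.

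These are countably many conditions, each asking an analytic function on $\Omega$ to be nonzero. By Baire's theorem, it suffices to show that none of the functions vanishes identically.

For (P1), let $S'$ be the set of states $t$ with $y_t(\theta^i)=y_t(\theta^{i'})$ throughout $\Omega$. Tasks in $e$ translate both agents by an arbitrary common vector in the coordinates $\theta_e$. So for $t\in S'$, Lemmas 7 and 1 show that the two policies agree on $D_e(t)$ throughout $\Omega$, for every $e$. Hence $S'$ is closed in $G$, and the agents are tied at all its states.

For (P2), suppose that $m\cdot(\theta^i-\theta^{i'})$ vanishes on $\Omega$. Then $\xi_i=m$ and $\xi_{i'}=-m$, with all other entries zero, is a relation. By (13), $\theta^i-\theta^{i'}$ is orthogonal to $\Lambda_m$. Lemma 9 then shows that the agents are tied on $U$. This proves the claim.

Fix such a point, a relation at it, and a component $U$ with reachable set $D$. The ties $\sim_t$ are the same for all $t\in U$. For each class $K$ of tied agents, put $\xi_K=\sum_{i\in K}\xi_i$, and let $\theta^K$ be the coordinates of any member. We show that $\xi_K\perp C_U$ for all $K$. As $U$ is arbitrary, this says that the relation is orthogonal to $\mathcal C$, which completes the proof.

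*Case 1: every vector of $C_U$ vanishes on $J_U$.* Let $j\in J_U$. In (10), we have $c^e_t|_D=0$ for $t\in U$ and for $t\notin D$, while $X^e_jy_t=0$ for $t\in D\setminus U$. So $X^e_j$ agrees with $\mathbf 1_j$ on $J_D$, and $X^e_jy_t=\partial_jy_t$ for $t\in U$. By (F1), for $m\in\mathcal M_U$,
$$[z^m]X^e_j=-m_j\sum_{t\in U}\big([z^m]y_t\big)c^e_t.$$
For each such $m$, choose $j\in J_U$ with $m_j>0$ and apply (13). Summing the resulting series gives
$$\sum_K\sum_{t\in U}(\xi_K\cdot c^e_t)\,y_t(\theta^K+\eta)=0$$
for very negative $\eta$, and hence for all $\eta$. By (P1), the restrictions $\theta^K|_{D_0(t)}$ are distinct for distinct $K$. Lemma 7 gives $\xi_K\cdot c^e_t=0$.

*Case 2: some $\delta\in C_U$ has $\delta_j\ne0$ for some $j\in J_U$.* Apply Lemma 9 with $\xi=\mathbf 1_j$. It gives $m\in\mathcal M_U$ and $c\in C_m$ with $m\cdot\delta\ne0$ and $c_j\ne0$. By (P2), the numbers $q_K=\exp(m\cdot\theta^K)$ are distinct. Put $\alpha=m\cdot c$.

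Suppose that $\xi_{K_0}\not\perp C_U$ for some class $K_0$. Apply Lemma 9 again, now with $\xi_{K_0}$ and the direction $c$. It gives $m'\in\mathcal M_U$ and $c'\in C_{m'}$ with
$$\xi_{K_0}\cdot c'\ne0,\qquad \lambda:=m'\cdot c\notin\{\alpha,0,-\alpha,\dots,-2k\alpha\}.$$
Define
$$v_l=(\lambda+(l-1)\alpha)\,c'-l\,(m\cdot c')\,c.$$
Since $m\cdot v_l=(\lambda-\alpha)(m\cdot c')$, a direct calculation gives
$$\big((m'+lm)\cdot c\big)v_l-(m\cdot v_l)\,c=(\lambda+(l-1)\alpha)\,v_{l+1}.$$
By (11) and induction, $v_l\in C_{m'+lm}$ for $0\le l<2k$. Equation (13) now reads
$$\sum_K\exp(m'\cdot\theta^K)\,q_K^{\,l}\;\xi_K\cdot v_l=0\qquad(0\le l<2k).$$
Each $\xi_K\cdot v_l$ is affine in $l$. The sequences $q_K^l$ and $lq_K^l$ are linearly independent on this range, by the confluent Vandermonde determinant. Hence $\xi_{K_0}\cdot v_0=(\lambda-\alpha)\,\xi_{K_0}\cdot c'=0$, a contradiction. ∎

### Proof of Corollary 3

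For $k=1$ we have $\mathcal C=[W]_0$. Since $[\cdot]_0$ has kernel $W_0\subseteq W$, condition (a) is the stated one.

If all tasks commute, (2) shows that the outcome depends only on the totals. Then $[W]_0=0$, so all the $W_e$ equal $W_0$. Conversely, if the $W_e$ coincide, all tasks are translations in $\theta$, and they commute. ∎

### Proof of Corollary 4

The cosets are conserved by (1). Conversely, each of their joint level sets is an affine space in the coordinates $\theta$. Suppose that a level set contains a tuple with no ties between different agents. Such tuples are then dense in it, and for them $\mathcal C=([W]_0)^k$. By Theorem 2, with the totals free, they fall into finitely many classes of mutually reachable tuples, distinguished by the signs in (c). A continuous invariant thus takes finitely many values on this connected level set, so it is constant there.

For two tuples in an arbitrary level set, add the same small generic vector of $(\mathbb R^J)^k$ to both. The new tuples have no ties and share a level set. Continuity finishes the proof. ∎

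### Proof of Theorem 5

Statement 1 implies statement 2. Assume statement 2. If $G$ had a proper nonempty closed set, two distinct policies that agree on it could not be sent to a pair without ties. If $[W]_0\ne\mathbb R^J$, two nonzero differences $\theta(\pi_1)-\theta(\pi_2)$ in different cosets of $[W]_0$ could not be connected. So statement 3 holds.

Assume statement 3. Then distinct policies have no ties, and $\mathcal C=(\mathbb R^J)^k$. Also $|J|\ge2$, since $n=1$ would give $\dim W=1<|\mathcal A|$. So condition (c) is empty, and Theorem 2 gives statement 1.

Every $W_e$ has dimension $n$ and contains the constants. Thus $\dim W\le1+|E|(n-1)$, which gives the lower bound $N^*$.

For the generic statement, fix the discount factors and the transitions of $a^\circ$, and draw the other transition distributions independently and uniformly. Row $(s,a)$ of $H_e$ is an injective affine function of $p_e(\cdot|s,a)$, and its entries sum to one. The first $n-1$ columns of the matrices $H_e-H_0$, for $e\ne0$, therefore have a joint density. There are $(|E|-1)(n-1)\ge|J|$ of these columns, so they almost surely span $\mathbb R^J$. Almost surely $H_0$ also has no zero entry, so $G$ is complete. ∎

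### Proof of Remark 6

By (5), the derivatives of $y$ are bounded in each coordinate system $\theta_e$. By (3), the map $\theta\mapsto\theta_e$ and its inverse are therefore Lipschitz. A task in $e$ is a translation conjugated by this map, so it is bi-Lipschitz with constants independent of its reward. ∎

## References

Adamczyk, J.; Arriojas, A.; Tiomkin, S.; and Kulkarni, R. V. 2023. Utilizing prior solutions for reward shaping and composition in entropy-regularized reinforcement learning. *AAAI*. arXiv:2212.01174.

Adamczyk, J.; Rojas, J. S.; and Kulkarni, R. V. 2026. Thermodynamics of reinforcement learning curricula. arXiv:2603.12324.

Agrachev, A.; and Sarychev, A. 2020. Control in the spaces of ensembles of points. *SIAM J. Control Optim.* 58.

Cai, Y.; and Duan, Y. 2025. Achieving universal approximation and universal interpolation via nonlinearity of control families. arXiv:2510.03676.

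Cao, H.; Cohen, S. N.; and Szpruch, L. 2021. Identifiability in inverse reinforcement learning. *NeurIPS*.

Cheng, J.; Li, Q.; Lin, T.; and Shen, Z. 2023. Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015.

Cuchiero, C.; Larsson, M.; and Teichmann, J. 2020. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.

Dherin, B. 2023. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv preprint.

Good, I. J. 1960. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* 56.

Hotz, V. J.; and Miller, R. A. 1993. Conditional choice probabilities and the estimation of dynamic models. *Rev. Econ. Stud.* 60.

Magnac, T.; and Thesmar, D. 2002. Identifying dynamic discrete decision processes. *Econometrica* 70.

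Marcotte, S.; Gribonval, R.; and Peyré, G. 2023. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*.

Müller, J.; and Cayci, S. 2024. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

Nagano, T. 1966. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Rolland, P.; Viano, L.; Schürhoff, N.; Nikolov, B.; and Cevher, V. 2022. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.

Rukhovich, A.; Podolskiy, A.; and Piontkovskaya, I. 2025. Commute your domains: Trajectory optimality criterion for multi-domain learning. arXiv:2501.15556.

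Sussmann, H. J. 1973. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180.

Sweeney, J. 2026. Commutator memory: Sparse, path-local reading and steering in language models. arXiv:2609.34348.

Tutte, W. T. 1948. The dissection of equilateral triangles into equilateral triangles. *Proc. Cambridge Philos. Soc.* 44.
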